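\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Marginal Independence and Block Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Ponce-Carri\'on and Sullivant \cite{ps} that marginal independence models correspond bijectively to split closed order ideals of partial set partitions. A double count shows that membership in such an ideal is equivalent to additivity of a single set function $c$. Multiplying the uniform cdf by $t^{c}$ then gives a strictly positive distribution whose independence statements are exactly those of the ideal. The same formula works for binary variables and for larger finite state spaces. It replaces both the algebraic geometry of \cite{ps} and the minimal counterexample argument of Geiger, Paz and Pearl \cite{gpp}.
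\end{abstract}

\maketitle

\section{Introduction}

The marginal independences among $n$ random variables can be recorded by several kinds of combinatorial objects. Bidirected graphs, used by Drton and Richardson \cite{dr}, and simplicial complexes, used by Boege, Petrovi\'c and Sturmfels \cite{bps}, each account for some of the possible patterns. Ponce-Carri\'on and Sullivant \cite{ps} account for all of them with the poset $P\Pi_{n,2}$ of partial set partitions having at least two blocks. Their main result is the following.

\begin{thm*}
The map $\cC\mapsto\cM_\cC$ is a bijection from the split closed order ideals of $P\Pi_{n,2}$ to the marginal independence models on $n$ random variables.
\end{thm*}

The difficulty is to find distributions that satisfy $\cC$ and violate the statements outside $\cC$. The proof in \cite{ps} decomposes sets into maximal connected subsets, computes a Gr\"obner basis, shows that the associated variety is smooth, and compares dimensions. Its outcome is stronger than the bijection: a single strictly positive binary distribution satisfies $\cC$ and nothing else.

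The simplest earlier route to the bijection that we know is the completeness proof of Geiger, Paz and Pearl \cite{gpp} for statements with two blocks; see also \cite[Theorem 6]{gv}. It shrinks an underivable statement to a minimal one, builds a parity distribution on the variables that remain, and checks by cases that every given statement holds. This distribution depends on the statement being excluded. Products of distributions \cite{gp} exclude all the unwanted statements at once, but they enlarge the state spaces and so lose the binary conclusion. Mat\'u\v{s} \cite{matus} also characterized unconditional independence and related it to abstract connectedness; see the survey \cite{studeny}. More recently, Dugowson \cite{dugowson} used products to realize every finite connectivity structure by random variables.

Our proof has two steps. In Section \ref{sec:count}, we let $c(S)$ be the largest number of blocks into which $\cC$ divides a set $S$, and show by double counting that
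\[
\pi_1|\cdots|\pi_k\in\cC\quad\iff\quad c(\pi_1\cup\cdots\cup\pi_k)=c(\pi_1)+\cdots+c(\pi_k).
\]
In Section \ref{sec:discrete}, we turn these sums into products by putting $c$ in an exponent. For binary variables the result reads as follows, and the bijection is immediate from it.

\begin{thm*}
Let $\cC$ be a split closed order ideal. For $t<1$ sufficiently close to $1$, the formula
\[
\mathrm{P}(X_j=1\text{ for all }j\in S)=2^{-\#S}\,t^{c(S)},\qquad S\subseteq[n],
\]
defines a strictly positive distribution on $\{1,2\}^n$ whose marginal independence statements are exactly the members of $\cC$.
\end{thm*}

Thus we reach the strong form of the theorem with no minimal counterexample, no decomposition into connected sets, no products of distributions, and no genericity argument. The proof uses no result from the papers cited. Two of its ideas have earlier sources. The cdf coordinates come from \cite{ps}, and in the binary case they are the M\"obius parameters of \cite{dr}. Modifying a probability measure so that prescribed product rules fail is a known way to build examples about independent events \cite{jt}. What we add is the use of the block count, which produces the entire modification from $\cC$ in one formula.

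Finally, Section \ref{sec:consequences} recovers two other results of \cite{ps}: the completeness of the axioms, and the smooth toric structure of the discrete models. That section plays no part in the proof of the bijection.

\section{Split closed order ideals and their block counts}\label{sec:count}

In this section we recall the definitions of \cite{ps} and check that the statements satisfied by a distribution form a split closed order ideal. We then prove the additivity criterion, which contains all the combinatorics we need.

\begin{defn}
A \emph{partial set partition} $\pi=\pi_1|\cdots|\pi_k$ of $[n]=\{1,\ldots,n\}$ is a set of pairwise disjoint nonempty subsets of $[n]$, called \emph{blocks}. We write $|\pi|=\pi_1\cup\cdots\cup\pi_k$ for its \emph{ground set} and $\#\pi=k$ for its number of blocks. We put $\tau\le\pi$ if $|\tau|\subseteq|\pi|$ and every block of $\pi$ meets at most one block of $\tau$. The partial set partitions with at least two blocks form the poset $P\Pi_{n,2}$.
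\end{defn}

In \cite{ps}, the relation $\tau\le\pi$ asks for pairwise disjoint index sets $I_j$ with $\tau_j\subseteq\bigcup_{i\in I_j}\pi_i$. This is the same condition, since $I_j$ must contain every $i$ for which $\pi_i$ meets $\tau_j$ and need contain nothing else. For $S\subseteq[n]$, the \emph{restriction} $\pi\cap S$ has as blocks the nonempty sets $\pi_i\cap S$. Clearly $\pi\cap S\le\pi$.

\begin{defn}
An order ideal $\cC\subseteq P\Pi_{n,2}$, possibly empty, is \emph{split closed} if, whenever $\pi\in\cC$, $A|B\in\cC$ and $A\cup B$ is a block of $\pi$, replacing that block by the two blocks $A$ and $B$ gives a member of $\cC$. This operation is called \emph{splitting} $\pi$ by $A|B$. The \emph{split closure} $\overline{\Sigma}$ of $\Sigma\subseteq P\Pi_{n,2}$ is the intersection of the split closed order ideals containing $\Sigma$; it is again a split closed order ideal.
\end{defn}

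\begin{defn}
Let $P$ be the distribution of real random variables $X_1,\ldots,X_n$, and put $F_S(x)=\mathrm{P}(X_j\le x_j\text{ for all }j\in S)$, so that $F_\emptyset=1$. We say that $P$ \emph{satisfies} $\pi\in P\Pi_{n,2}$ if the vectors $X_{\pi_1},\ldots,X_{\pi_k}$ are mutually independent, that is, if
\begin{equation}\label{eq:indep}
F_{|\pi|}=F_{\pi_1}\cdots F_{\pi_k}.
\end{equation}
Let $\cI(P)$ be the set of all $\pi\in P\Pi_{n,2}$ that $P$ satisfies. A \emph{marginal independence model} is a set of the form $\cM_\Sigma=\{P:\Sigma\subseteq\cI(P)\}$ with $\Sigma\subseteq P\Pi_{n,2}$.
\end{defn}

\begin{lemma}\label{lem:sound}
For every distribution $P$, the set $\cI(P)$ is a split closed order ideal.
\end{lemma}

\begin{proof}
Let $\pi\in\cI(P)$. Sending coordinates to infinity in \eqref{eq:indep} gives $F_S=\prod_iF_{S\cap\pi_i}$ for all $S\subseteq|\pi|$. If $\tau\le\pi$, it follows that $F_{|\tau|}$ and $\prod_jF_{\tau_j}$ both equal $\prod_{i,j}F_{\tau_j\cap\pi_i}$. So $\cI(P)$ is an order ideal. To split $\pi$ by $A|B\in\cI(P)$, substitute $F_{A\cup B}=F_AF_B$ in \eqref{eq:indep}.
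\end{proof}

\begin{defn}
Let $\cC$ be a split closed order ideal, and let $\cC^+$ consist of $\cC$ together with all partial set partitions having at most one block. The \emph{block count} of $\cC$ is the function
\[
c(S)=\max\{\#\mu:\ \mu\in\cC^+,\ |\mu|=S\},\qquad S\subseteq[n].
\]
\end{defn}

Note that $c(\emptyset)=0$. Also, if $\mu\in\cC^+$ and $\tau\le\mu$, then $\tau\in\cC^+$, because $\#\tau\le\#\mu$ and $\cC$ is an order ideal.

\begin{prop}\label{prop:additive}
Let $\cC$ be a split closed order ideal with block count $c$. A partial set partition $\pi=\pi_1|\cdots|\pi_k$ belongs to $\cC^+$ if and only if
\[
c(|\pi|)=c(\pi_1)+\cdots+c(\pi_k).
\]
\end{prop}

\begin{proof}
Both conditions hold when $k\le1$, so let $k\ge2$. Choose $\mu\in\cC^+$ with ground set $|\pi|$ and $c(|\pi|)$ blocks. Every block of $\mu$ meets at least one $\pi_i$, and $\mu\cap\pi_i$ is a member of $\cC^+$ with ground set $\pi_i$. Therefore
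\begin{equation}\label{eq:count}
c(|\pi|)=\#\mu\ \le\ \sum_{i=1}^k\#(\mu\cap\pi_i)\ \le\ \sum_{i=1}^kc(\pi_i).
\end{equation}
If the two ends are equal, then every block of $\mu$ meets exactly one $\pi_i$. This says that $\pi\le\mu$, so $\pi\in\cC^+$.

Conversely, let $\pi\in\cC$. In a member of $\cC$, we may replace a block $B$ by the blocks of any $\nu=\nu_1|\cdots|\nu_m\in\cC^+$ with $|\nu|=B$ and stay in $\cC$: split successively by $\nu_j|(\nu_{j+1}\cup\cdots\cup\nu_m)\le\nu$ for $j=1,\ldots,m-1$. Replacing each $\pi_i$ in this way by $c(\pi_i)$ blocks shows that $c(|\pi|)\ge\sum_ic(\pi_i)$. By \eqref{eq:count}, equality holds.
\end{proof}

\begin{ex}\label{ex:pairwise}
Let $n=3$ and $\cC=\{1|2,\ 1|3,\ 2|3\}$. Then $c$ is $1$ on singletons and $2$ on pairs, while $c(123)=1$. The statement $1|23$ fails the criterion because $c(1)+c(23)=3$.
\end{ex}

\begin{rmk}
Given a graph on $[n]$, let $\cC$ consist of the $\pi\in P\Pi_{n,2}$ with no edge between different blocks. Then $c(S)$ counts the components of the subgraph induced on $S$, and Proposition \ref{prop:additive} is a familiar fact about graphs. For general $\cC$ it could similarly be deduced from the decomposition into connected sets in \cite{ps}. Defining $c$ as a maximum lets us avoid constructing that decomposition and proving it unique.
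\end{rmk}

We can now state the main theorem precisely. Its proof is completed in the next section.

\begin{thm}[\cite{ps}]\label{thm:bijection}
The map $\cC\mapsto\cM_\cC$ is a bijection from the split closed order ideals of $P\Pi_{n,2}$ to the marginal independence models on $n$ random variables. This remains true if the models are restricted to the distributions, or to the strictly positive distributions, on a fixed state space $[r_1]\times\cdots\times[r_n]$ with all $r_j\ge2$.
\end{thm}

\section{Discrete distributions with prescribed independences}\label{sec:discrete}

In this section we build a distribution from the block count and deduce Theorem \ref{thm:bijection}. Fix $r=(r_1,\ldots,r_n)$ with all $r_j\ge2$, and order $\cR=[r_1]\times\cdots\times[r_n]$ coordinatewise.

\begin{defn}
The \emph{cdf coordinates} of a vector $p\in\rr^\cR$ are $q_x=\sum_{y\le x}p_y$ for $x\in\cR$. The \emph{support} of $x\in\cR$ is $\supp(x)=\{j:x_j<r_j\}$. For $S\subseteq[n]$, the point $x^S\in\cR$ agrees with $x$ on $S$ and with $r$ elsewhere.
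\end{defn}

The linear map $p\mapsto q$ is invertible, since its matrix is unitriangular in any linear extension of the order on $\cR$. For a distribution on $\cR$, the definition \eqref{eq:indep} of satisfying $\pi$ reads
\begin{equation}\label{eq:cdf}
q_x=q_{x^{\pi_1}}\cdots q_{x^{\pi_k}}\qquad\text{for all $x\in\cR$ with }\supp(x)\subseteq|\pi|.
\end{equation}

\begin{thm}\label{thm:realize}
Let $\cC$ be a split closed order ideal with block count $c$. For $t\in(0,1)$ sufficiently close to $1$, the numbers
\begin{equation}\label{eq:formula}
q_x=t^{c(\supp(x))}\prod_{j=1}^n\frac{x_j}{r_j},\qquad x\in\cR,
\end{equation}
are the cdf coordinates of a strictly positive distribution $P_\cC$ on $\cR$, and $\cI(P_\cC)=\cC$.
\end{thm}

\begin{proof}
Let $p(t)\in\rr^\cR$ be the vector with cdf coordinates \eqref{eq:formula}. Its entries sum to $q_r=1$ and are continuous in $t$, and $p(1)$ is the uniform distribution. So $p(t)$ is a strictly positive distribution for $t$ near $1$.

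Let $\pi\in P\Pi_{n,2}$ and substitute \eqref{eq:formula} into \eqref{eq:cdf}. The factors $x_j/r_j$ cancel, and every subset of $[n]$ occurs as a support because all $r_j\ge2$. Comparing exponents of $t$, we find that $P_\cC$ satisfies $\pi$ if and only if
\begin{equation}\label{eq:exponents}
c(S)=c(S\cap\pi_1)+\cdots+c(S\cap\pi_k)\qquad\text{for all }S\subseteq|\pi|.
\end{equation}
By Proposition \ref{prop:additive}, condition \eqref{eq:exponents} says that every restriction $\pi\cap S$ lies in $\cC^+$. These restrictions are all $\le\pi$ and include $\pi$ itself, so this holds exactly when $\pi\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bijection}]
By Lemma \ref{lem:sound}, we have $\Sigma\subseteq\cI(P)$ if and only if $\overline\Sigma\subseteq\cI(P)$. Hence $\cM_\Sigma=\cM_{\overline\Sigma}$, and the map is surjective. If $\cC$ and $\cD$ are split closed order ideals with $\cM_\cC=\cM_\cD$, then $P_\cC\in\cM_\cD$, so $\cD\subseteq\cI(P_\cC)=\cC$. By symmetry $\cC=\cD$. The same argument applies to the restricted models, since $P_\cC$ is a strictly positive distribution on $\cR$.
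\end{proof}

\begin{ex}
Take the ideal of Example \ref{ex:pairwise}, binary variables, and $t=2/3$. Formula \eqref{eq:formula} gives the values $1/3$, $1/9$ and $1/12$ on supports of size one, two and three. The corresponding distribution is
\[
p_{111}=\tfrac{3}{36},\qquad p_{112}=p_{121}=p_{211}=\tfrac{1}{36},\qquad p_{122}=p_{212}=p_{221}=\tfrac{7}{36},\qquad p_{222}=\tfrac{9}{36}.
\]
The variables are pairwise independent because $\frac19=\frac13\cdot\frac13$. No variable is independent of the pair formed by the other two, because $\frac1{12}\ne\frac13\cdot\frac19$.
\end{ex}

\begin{rmk}
One explicit value of $t$ serves for all $\cC$. By inclusion and exclusion, each $p_x$ is a signed sum of at most $2^n$ cdf coordinates. Each of these differs from its value at $t=1$ by at most $1-t^n\le n(1-t)$. So it suffices that $0<1-t<(n2^nr_1\cdots r_n)^{-1}$. A rational choice of $t$ gives rational probabilities.
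\end{rmk}

\section{Axioms and toric equations}\label{sec:consequences}

In this section we derive two further results of \cite{ps} from the preceding arguments. The first says that two inference rules, passing to a smaller element of $P\Pi_{n,2}$ and splitting, are sound and complete. It is the counterpart for partial set partitions of the completeness theorem in \cite{gpp}.

\begin{cor}
Let $\Sigma\subseteq P\Pi_{n,2}$ and $\sigma\in P\Pi_{n,2}$. Then $\sigma\in\overline\Sigma$ if and only if every distribution that satisfies $\Sigma$ also satisfies $\sigma$.
\end{cor}

\begin{proof}
The forward implication follows from Lemma \ref{lem:sound}. For the converse, apply the hypothesis to $P_{\overline\Sigma}$.
\end{proof}

The second result concerns the equations of a discrete model. To state it we need the decomposition into connected sets, which we can now read off from the equality case of \eqref{eq:count}.

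\begin{lemma}\label{lem:components}
Let $\cC$ be a split closed order ideal. For each $S\subseteq[n]$, the members of $\cC^+$ with ground set $S$ have a greatest element $\mu(S)$, and each of its blocks $B$ has $c(B)=1$. If $\pi\in\cC^+$, then the blocks of $\mu(|\pi|)$ are those of $\mu(\pi_1),\ldots,\mu(\pi_k)$ taken together.
\end{lemma}

\begin{proof}
Choose $\mu(S)\in\cC^+$ with ground set $S$ and $c(S)$ blocks. For every $\pi\in\cC^+$ with ground set $S$, equality holds in \eqref{eq:count}, so $\pi\le\mu(S)$. Thus $\mu(S)$ is the greatest element, and in particular the choice was unique. Proposition \ref{prop:additive} writes $c(S)$ as the sum of the $c(S)$ positive integers $c(B)$ with $B\in\mu(S)$, so each of them is $1$. Finally, the second half of the proof of that proposition shows that the blocks of all the $\mu(\pi_i)$ form a member of $\cC^+$ with ground set $|\pi|$ and $c(|\pi|)$ blocks. By uniqueness it is $\mu(|\pi|)$.
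\end{proof}

\begin{defn}
The ideal $J_\cC\subseteq\rr[q_x:x\in\cR]$ of \cite{ps} is generated by the binomials
\[
f_x=q_x-\prod_{B\in\mu(\supp(x))}q_{x^B}
\]
for those $x\in\cR$ with $c(\supp(x))\ge2$.
\end{defn}

\begin{thm}[\cite{ps}]
Let $\cC$ be a split closed order ideal. A distribution on $\cR$ belongs to $\cM_\cC$ if and only if its cdf coordinates lie in $V(J_\cC)$. The variety $V(J_\cC)$ is toric and smooth.
\end{thm}

\begin{proof}
Each generator $f_x$ is an instance of \eqref{eq:cdf} for $\mu(\supp(x))\in\cC$, so it vanishes on the model. Conversely, suppose that the generators vanish at a distribution. Then $f_x=0$ for every $x\in\cR$, since the remaining cases read $q_x=q_x$ or $q_r=1$. Let $\pi\in\cC$ and $S=\supp(x)\subseteq|\pi|$. By Lemma \ref{lem:components} applied to $\pi\cap S$, both sides of \eqref{eq:cdf} equal $\prod_{B\in\mu(S)}q_{x^B}$. So the distribution satisfies $\pi$.

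There is one generator for each variable $q_x$ with $c(\supp(x))\ge2$. By Lemma \ref{lem:components}, it equates that variable with a monomial in the variables $q_y$ with $c(\supp(y))\le1$. Hence $J_\cC$ is the kernel of this monomial substitution, so it is a toric ideal. Its variety is the graph of a monomial map on an affine space, and is therefore smooth.
\end{proof}

\begin{rmk}
This graph is the parametrization of \cite{ps}, which for binary bidirected graph models is the M\"obius parametrization of \cite{dr}. In these terms, $P_\cC$ is obtained from the uniform distribution by multiplying every parameter $q_y$ with $c(\supp(y))=1$ by the same number $t$. Theorem \ref{thm:realize} shows that this one curve already avoids every smaller model, which is why no comparison of dimensions is needed.
\end{rmk}

\end{document}
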